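\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Cb}{\overline{\mathbb{C}}}
\newcommand{\db}{\overline{\partial}}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{On residues and the spherical derivative of rational functions: a sharp four-value theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beckermann, Labahn and Matos observed that a rational function with a modest spherical derivative has neither Froissart doublets nor small residues, and they asked for an interpretation of this derivative in terms of residues. We determine how far their residue bound can be from equality. Fix a finite set $A$ of values, rotate each of them to infinity, and take the smallest scaled residue at the resulting simple poles. If $A$ has four elements, we show that the reciprocal of this residue underestimates the maximal spherical derivative of a function of degree at most $n$ by a factor whose worst case has exact order $\sqrt{\log n}$, with constants depending on $A$. This is the critical case. For three values and $n\geq 4$ no finite factor exists, while for five values the factor is bounded, by a form of Lappan's theorem. The lower bound comes from an explicit partial fraction with poles on a distorted lattice. We also give a version of the upper bound for disks.
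\end{abstract}

\section{Introduction}

Write $\Cb=\C\cup\{\infty\}$, and let $\mathcal R_n$ be the set of nonconstant rational functions $r=p/q$ with $\deg p\leq n$ and $\deg q\leq n$. We use the chordal metric and two forms of the spherical derivative,
\[
 \chi(x,y)=\frac{|x-y|}{\sqrt{1+|x|^2}\sqrt{1+|y|^2}},\qquad
 \rho(r)(z)=\frac{|r'(z)|}{1+|r(z)|^2},
\]
and $\nu(r)(z)=(1+|z|^2)\rho(r)(z)$. The function $\rho(r)$ extends continuously to $\C$, and $\nu(r)$ to $\Cb$. Their suprema over a set $K$ are denoted by $\rho_K(r)$ and $\nu_K(r)$, and are zero if $K$ is empty.

Computed rational approximants often have poles which reflect no feature of the function being approximated. There are two customary tests for such poles. One looks for a zero near the pole, a Froissart doublet \cite{Froissart}, and the other looks for a small residue, see \cite{BM,GGT}. Beckermann, Labahn and Matos \cite{BLM} proposed the spherical derivative as a single indicator covering both tests. A bound on it keeps zeros away from poles \cite[Theorem~2.9]{BLM}, and the residue at a simple pole in $K$ has modulus at least $1/\rho_K(r)$ \cite[Corollary~2.8]{BLM}. Their paper closes by asking how $\nu(r)$ may be understood in terms of residues.

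The spherical derivative does not change if we rotate the sphere of values. It therefore bounds from below the residues of all rotated copies of $r$, one copy for each value $a$ that is sent to infinity. Our purpose is to find out how much is lost in this bound when $a$ runs through a fixed finite set $A$. For $r\in\mathcal R_n$ with $n\geq4$, the worst loss is
\begin{itemize}
\item infinite, if $A$ has at most three elements;
\item a factor of exact order $\sqrt{\log n}$, if $A$ has four elements;
\item a bounded factor, if $A$ has at least five elements.
\end{itemize}

The contribution of this paper is the second statement. The first is elementary, and the third is essentially known. Indeed, Lappan \cite{Lappan} proved that a meromorphic function $f$ in the unit disk is normal once $(1-|z|^2)\rho(f)(z)$ is bounded on the preimage of five values. He also showed that three values do not suffice, and that in certain cases four do not. His theorem has been extended to families of functions and to conditions on higher derivatives, see \cite{Hinkkanen,Xu} and the recent paper \cite{AMT}. The standard obstruction for four values is the Weierstrass function $\wp$, whose spherical derivative vanishes on the whole preimage of its four critical values. By the Riemann--Hurwitz formula no rational function has this property, and so the question becomes a quantitative one. We know of no earlier bound, from above or from below, on the growth of the four-value constant with the degree.

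Several of our tools are borrowed. The rescaling method is that of Lohwater and Pommerenke \cite{LP} and Zalcman \cite{Zalcman}. Its combination with a Schwarz lemma for functions with multiple zeros follows Bergweiler \cite{Bergweiler}. These methods show that a function violating our upper bound looks locally like an elliptic function, which is not yet a contradiction. To obtain one we remove the poles of an associated quadratic differential by a quasiconformal change of variable, whose distortion accounts for the logarithm. As for examples, rational approximations of elliptic functions were used by Hayman \cite{Hayman} to bound integrals of $\rho(r)$ from below; see also \cite{BE}, where the smallest possible order of $\nu_{\Cb}(r)$ is determined. Our example differs in that the mesh of the lattice varies, following a radial stretching of the kind familiar from quasiconformal mappings.

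We state the results in \S2 and prove them in \S3. Some questions left open are collected in \S4.

\section{Main results}

Throughout, $D(z,\delta)$ is the open disk with center $z$ and radius $\delta$. An \emph{$A$-point} of $r$ is a point $z$ with $r(z)\in A$. The letters $c,C$ stand for positive constants which may change from line to line. They depend only on $A$, or on the lattice in use.

\subsection{Residues at finitely many values}

For $a\in\C$ let $r_a=(1+\overline a r)/(r-a)$, and let $r_\infty=r$. The function $r_a$ is $r$ followed by a rotation of the sphere, so $\nu(r_a)=\nu(r)$. Its poles are the $a$-points of $r$. At a simple pole $z\in\C$ of $r_a$ we thus have
\begin{equation}\label{eq_res}
 \frac{|\mathrm{Res}_z\, r_a|}{1+|z|^2}=\frac1{\nu(r)(z)} ,
\end{equation}
and the same holds at $z=\infty$ after passing to the variable $1/z$. At a multiple pole $\nu(r)$ vanishes.

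\begin{definition}
For a nonempty finite set $A\subset\Cb$ and $r\in\mathcal R_n$ let
\[
 \beta_A(r)=\frac1{\nu_{r^{-1}(A)}(r)}\in(0,\infty],\qquad
 \Gamma_n(A)=\sup_{r\in\mathcal R_n}\ \beta_A(r)\,\nu_{\Cb}(r).
\]
\end{definition}

In words, $\beta_A(r)$ is the smallest of the scaled residues \eqref{eq_res} at the simple poles of the functions $r_a$, $a\in A$. It is found by computing the roots of $|A|$ polynomials of degree at most $n$. The bound of \cite[Corollary~2.8]{BLM} takes the form $\beta_A(r)\geq1/\nu_{\Cb}(r)$, and $\Gamma_n(A)$ is the best constant in the reverse inequality.

\begin{theorem}\label{thm_main}
Let $A\subset\Cb$ be finite and nonempty.
\begin{itemize}
\item[{\bf (a)}] If $|A|\leq3$ then $\Gamma_n(A)=\infty$ for all $n\geq4$.
\item[{\bf (b)}] If $|A|=4$ then, for all $n\geq1$,
\[
 c\sqrt{\log(n+1)}\leq\Gamma_n(A)\leq C\sqrt{\log(n+1)} .
\]
\item[{\bf (c)}] If $|A|\geq5$ then $1\leq\Gamma_n(A)\leq C$ for all $n\geq1$.
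\end{itemize}
\end{theorem}

\begin{remark}
The number $\Gamma_n(A)$ stays the same if we admit only functions all of whose $A$-points are simple. To see this, let $\Theta$ tend to the identity through rotations for which $\Theta^{-1}(A)$ contains no critical value of $r$. Then $\nu(\Theta\circ r)=\nu(r)$, and the $A$-points of $\Theta\circ r$ are simple and converge to those of $r$. Hence $\beta_A(\Theta\circ r)\to\beta_A(r)$. \qed
\end{remark}

The same factor measures how well residues at four values protect against Froissart doublets.

\begin{corollary}\label{cor_doublets}
Let $|A|=4$ and $n\geq1$. Any zero $z_p$ and any pole $z_q$ of a function $r\in\mathcal R_n$ satisfy
\[
 \chi(z_p,z_q)\geq \frac{c\,\beta_A(r)}{\sqrt{\log(n+1)}} .
\]
Conversely, some $r\in\mathcal R_n$ has a zero and a pole at chordal distance at most $C\beta_A(r)/\sqrt{\log(n+1)}$.
\end{corollary}

\subsection{Partial fractions on a distorted lattice}

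Let $\Lambda\subset\C$ be a lattice and $\wp$ its Weierstrass function, so that
\begin{equation}\label{eq_wp}
 (\wp')^2=4(\wp-e_1)(\wp-e_2)(\wp-e_3).
\end{equation}
Put $A_\Lambda=\{e_1,e_2,e_3,\infty\}$. It is classical that every set of four points equals $\Theta(A_\Lambda)$ for some lattice $\Lambda$ and some M\"obius map $\Theta$. Since $\nu(\Theta)$ is continuous and positive on $\Cb$, we have
\begin{equation}\label{eq_moebius}
 c\,\rho(r)\leq\rho(\Theta\circ r)\leq C\rho(r).
\end{equation}
It is therefore enough to construct examples for $A_\Lambda$.

Fix a half-open period parallelogram $Q$ centered at $0$. Let $Q_\omega=\omega+Q$ and $\Lambda_R=\{\omega\in\Lambda:|\omega|\leq R\}$. For $R>1$ define
\[
 \ell(w)=1+\log\frac{R}{\min(R,\max(1,|w|))},\qquad
 g(w)=\frac{w}{\sqrt{\ell(w)}} .
\]
The map $g$ is a homeomorphism of $\C$. It is the identity for $|w|\geq R$, and it contracts by the factor $\sqrt{1+\log R}$ near the origin.

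\begin{theorem}\label{thm_example}
There is a constant $\gamma\in\C$, depending only on $\Lambda$ and $Q$, such that the rational functions
\[
 r_R(z)=\gamma+\sum_{\omega\in\Lambda_R}\frac{c_\omega}{(z-g(\omega))^2},
 \qquad c_\omega=\frac{\area g(Q_\omega)}{\area Q},
\]
which have degree at most $CR^2$, satisfy the following.
\begin{itemize}
\item[{\bf (a)}] For all large $R$ we have $\rho(r_R)(z)\leq C$ at every $A_\Lambda$-point $z\in\C$.
\item[{\bf (b)}] As $R\to\infty$ we have $r_R(u/\sqrt{1+\log R})\to\wp(u)$ in the chordal metric, locally uniformly for $u\in\C$. In particular $\rho_\C(r_R)\geq c\sqrt{\log R}$ for large $R$.
\end{itemize}
\end{theorem}

The choice of $g$ balances two effects. Near $g(w)$ the function $r_R$ resembles $\wp$ running at speed $\sqrt{\ell(w)}$. The distortion of the lattice moves its critical values by $O(1/\ell(w))$. By \eqref{eq_wp}, the derivative at an $e_j$-point is then smaller than the speed by a factor $O(1/\sqrt{\ell(w)})$.

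\subsection{Estimates on disks}

In \cite{BLM} the spherical derivative is also considered on subsets of the plane. The upper bounds in Theorem~\ref{thm_main} follow from a local statement, in which only the residues inside a disk are known.

\begin{theorem}\label{thm_local}
Let $A\subset\Cb$ be finite, $r\in\mathcal R_n$, $z_0\in\C$ and $\delta>0$. Put $M=\rho_{D(z_0,\delta)\cap r^{-1}(A)}(r)$.
\begin{itemize}
\item[{\bf (a)}] If $|A|=4$ then
\begin{equation}\label{eq_local}
 \rho(r)(z_0)\leq C\Bigl(\sqrt{\log(n+1)}\,M+\frac{\sqrt n}{\delta}\Bigr).
\end{equation}
\item[{\bf (b)}] If $|A|\geq5$ then $\rho(r)(z_0)\leq C(M+1/\delta)$.
\end{itemize}
\end{theorem}

Part (b) is Lappan's theorem in its uniform version \cite{Lappan,Hinkkanen}, and we include the short proof only for completeness. Letting $\delta\to\infty$, we see from Theorem~\ref{thm_example} that the order of the coefficient of $M$ in \eqref{eq_local} cannot be lowered. With this coefficient, the order of the second term cannot be lowered either.

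\begin{example}
Consider the truncated series
\[
 \wp_R(z)=\frac1{z^2}+\sum_{\omega\in\Lambda_R\setminus\{0\}}\Bigl(\frac1{(z-\omega)^2}-\frac1{\omega^2}\Bigr)
\]
for large $R$ and $|z|\leq R/2$. The difference $\wp-\wp_R$ vanishes at $0$ and has derivative $-2\sum_{|\omega|>R}(z-\omega)^{-3}$. Replacing each term by its mean over $Q_\omega$ causes a total error $O(R^{-2})$, and so does replacing the union of these cells by $\{|x|>R\}$. The integral of $(z-x)^{-3}$ over $|x|>R$ is zero, because its mean over each circle $|x|=\tau>R$ is zero. Consequently
\[
 \wp'-\wp_R'=O(R^{-2}),\qquad \wp-\wp_R=O(R^{-1}).
\]
By \eqref{eq_wp}, $\wp_R'(z)=O(R^{-1/2})$ whenever $\wp_R(z)=e_j$, and all poles of $\wp_R$ are double. Fix $u_0$ with $\rho(\wp)(u_0)>0$ and let $r(z)=\wp_R(u_0+Rz/3)$. The degree $n$ of $r$ has order $R^2$. For $z_0=0$, $\delta=1$ and $A=A_\Lambda$ we obtain
\[
 \rho(r)(0)\geq c\sqrt n,\qquad M\leq Cn^{1/4}.
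\]
Thus $\sqrt n$ cannot be replaced by $o(\sqrt n)$ in \eqref{eq_local}. \qed
\end{example}

\section{Proofs of Theorems}

We first deduce the results of \S2.1 from Theorems~\ref{thm_example} and~\ref{thm_local}, and then prove these two theorems.

\begin{proof}[Proof of Theorem~\ref{thm_main} and Corollary~\ref{cor_doublets}]
The function
\[
 F(z)=\frac{(z^2+1)^2}{4z^2}=1+\frac{(z^2-1)^2}{4z^2}
\]
takes the values $0,1,\infty$ only with multiplicity two. If $|A|\leq3$, choose a M\"obius map $\Theta$ with $A\subset\Theta(\{0,1,\infty\})$. Then $\beta_A(\Theta\circ F)=\infty$, which proves (a).

For the upper bounds in (b) and (c), note that a rotation of the variable $z$ changes neither $\nu_{\Cb}(r)$ nor $\beta_A(r)$. So we may assume that $\nu_{\Cb}(r)=\rho(r)(0)$. At each finite $A$-point we have $\rho(r)\leq\nu(r)\leq1/\beta_A(r)$. It remains to apply Theorem~\ref{thm_local} with $z_0=0$ and to let $\delta\to\infty$.

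Clearly $\Gamma_n(A)\geq1$, so the lower bound in (b) is needed only for large $n$. Write $A=\Theta(A_\Lambda)$, and take $R=c\sqrt n$ with $c$ so small that $F=\Theta\circ r_R\in\mathcal R_n$. For $r(z)=F(z/\varepsilon)$ and $x\in\C$ we have
\[
 \varepsilon\,\nu(r)(\varepsilon x)=(1+\varepsilon^2|x|^2)\,\rho(F)(x),\qquad
 \nu(r)(\infty)=\varepsilon\,\nu(F)(\infty).
\]
The function $F$ has finitely many $A$-points. Hence, for small $\varepsilon>0$, Theorem~\ref{thm_example} and \eqref{eq_moebius} give
\[
 \beta_A(r)\geq c\,\varepsilon,\qquad \nu_{\Cb}(r)\geq c\sqrt{\log R}/\varepsilon .
\]
This completes the proof of (b).

By Theorem~\ref{thm_example}(b) and Hurwitz's theorem, the same $r$ has a zero and a pole at distance at most $C\varepsilon/\sqrt{\log R}$. This is the second claim of the corollary for large $n$; for bounded $n$ take $r(z)=z$. For the first claim we argue as in \cite[Theorem~2.9]{BLM}. In the spherical metric $|dz|/(1+|z|^2)$ the map $r$ has Lipschitz constant $\nu_{\Cb}(r)$, the distance from $0$ to $\infty$ is $\frac\pi2$, and the distance from $z_p$ to $z_q$ is at most $\frac\pi2\chi(z_p,z_q)$. Hence $\chi(z_p,z_q)\geq1/\nu_{\Cb}(r)\geq\beta_A(r)/\Gamma_n(A)$.
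\end{proof}

For Theorem~\ref{thm_example} we need to know that $g$ is close to a similarity on large disks. Let $s(w)=\ell(w)^{-1/2}$, and let $J$ be the Jacobian determinant of $g$. It is defined off the circles $|w|=1$ and $|w|=R$, and $c_\omega$ is its mean over $Q_\omega$. We write $d^2x$ for area measure.

\begin{lemma}\label{lem_g}
Let $w\in\C$, $\tau\geq1$ and $L=1+\log(1+\tau)$. For distinct $x,y\in D(w,\tau)$ the quotient $\Delta=\dfrac{g(x)-g(y)}{s(w)(x-y)}$ satisfies
\begin{equation}\label{eq_g1}
 L^{-1}\leq|\Delta|\leq2L,\qquad|\Delta-1|\leq\frac{2L^2}{\ell(w)} .
\end{equation}
For almost all $\xi\in D(w,\tau)$ we have
\begin{equation}\label{eq_g2}
 L^{-2}\leq\frac{J(\xi)}{s(w)^2}\leq4L^2,\qquad
 \Bigl|\frac{J(\xi)}{s(w)^2}-1\Bigr|\leq\frac{6L^3}{\ell(w)} .
\end{equation}
In particular, with an absolute constant in the error term,
\begin{equation}\label{eq_g3}
 \frac{s(w)^{j-2}J(\xi)}{(g(x)-g(y))^j}=\frac{1+O(\sqrt\tau/\ell(w))}{(x-y)^j},\qquad j=2,3.
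\end{equation}
\end{lemma}

\begin{proof}
The function $\min(R,\max(1,|\cdot|))$ is $1$-Lipschitz and at least $1$. Thus $|\ell(\xi)-\ell(w)|\leq\log(1+\tau)$, and since $\ell\geq1$ we get $L^{-1}\leq\ell(\xi)/\ell(w)\leq L$. It follows that
\[
 \Bigl|\frac{s(\xi)}{s(w)}-1\Bigr|\leq\Bigl|\frac{\ell(w)}{\ell(\xi)}-1\Bigr|\leq\frac L{\ell(\xi)}\leq\frac{L^2}{\ell(w)} .
\]
As $g$ is radial, its real derivative $Dg(\xi)$ is a symmetric matrix. The eigenvalues are $s(\xi)$ and $s(\xi)(1+\frac1{2\ell(\xi)})$ for $1<|\xi|<R$, and both equal $s(\xi)$ for $|\xi|<1$ or $|\xi|>R$. So the eigenvalues of $Dg(\xi)/s(w)$ lie in $[L^{-1},2L]$ and within $2L^2/\ell(w)$ of $1$. This gives \eqref{eq_g2}. The mean of these symmetric matrices along the segment from $y$ to $x$ obeys the same bounds, which gives \eqref{eq_g1}. Finally, \eqref{eq_g3} follows because each fixed power of $L$ is $O(\sqrt\tau)$.
\end{proof}

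\begin{proof}[Proof of Theorem~\ref{thm_example}]
Choose $b_0>0$ and $b\geq1$ with $D(0,b_0)\subset Q\subset D(0,b)$. Let $U$ be the union of the cells $Q_\omega$, $\omega\in\Lambda_R$, and let $R$ be large. For a given $w$ we abbreviate $\ell=\ell(w)$ and $s=s(w)$. We always have $\ell\leq1+\log R$, and $\ell\leq2$ if $|w|>R/2$. Therefore
\begin{equation}\label{eq_rule}
 \text{a term which is $O(1)$, and $O(R^{-1/2})$ when $|w|\leq R/2$, is $O(1/\ell)$.}
\end{equation}

\emph{Step 1: the values of $r_R$.} We claim that, for a suitable $\gamma$, all $\omega_0\in\Lambda_R$ and all $w\in Q_{\omega_0}\setminus\{\omega_0\}$,
\begin{equation}\label{eq_values}
 r_R(g(w))-\frac{c_{\omega_0}}{(g(w)-g(\omega_0))^2}
 =\wp(w)-\frac1{(w-\omega_0)^2}+O(1/\ell).
\end{equation}
Let $\omega\in\Lambda\setminus\{\omega_0\}$ and $x\in Q_\omega$. Put
\[
 X=\frac{g(\omega)-g(w)}s,\quad Y=\frac{g(x)-g(\omega_0)}s,\quad X_0=\omega-w,\quad Y_0=x-\omega_0 .
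\]
Then $|X_0|,|Y_0|\geq c|\omega-\omega_0|$ and $|Y_0-X_0|\leq2b$. We use Lemma~\ref{lem_g} with $\tau=|\omega-\omega_0|+2b$. Applied to the pairs $x,\omega$ and $w,\omega_0$, it shows that $Y-X=Y_0-X_0+O(L^2/\ell)$. It also controls $X/X_0$, $Y/Y_0$ and $J(x)/s^2$. From the identity
\[
 X^{-2}-Y^{-2}=(Y-X)(X^{-2}Y^{-1}+X^{-1}Y^{-2})
\]
we therefore get
\[
 \frac{J(x)}{(g(\omega)-g(w))^2}-\frac{J(x)}{(g(x)-g(\omega_0))^2}
 =\frac1{X_0^2}-\frac1{Y_0^2}+O\Bigl(\frac{|\omega-\omega_0|^{-5/2}}{\ell}\Bigr).
\]
Take the mean over $x\in Q_\omega$ and sum over $\omega$. The errors are summable, so
\begin{equation}\label{eq_sum}
 \sum_{\omega\in\Lambda_R\setminus\{\omega_0\}}\frac{c_\omega}{(g(w)-g(\omega))^2}
 =\frac I{\area Q}+\sum_{\omega\in\Lambda_R\setminus\{\omega_0\}}t_{\omega-\omega_0}(w-\omega_0)+O(1/\ell),
\end{equation}
where
\[
 I=\int_{g(U\setminus Q_{\omega_0})}\frac{d^2y}{(y-g(\omega_0))^2},\qquad
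 t_v(u)=\frac1{(v-u)^2}-\frac1{\area Q}\int_{Q_v}\frac{d^2x}{x^2}.
\]
For $u\in Q$ we have $t_v(u)=O(|v|^{-3})$, and the definition of $\wp$ gives
\[
 \sum_{v\in\Lambda\setminus\{0\}}t_v(u)=\wp(u)-\frac1{u^2}+\gamma_1,\qquad
 \gamma_1=\sum_{v\in\Lambda\setminus\{0\}}t_v(0).
\]
The terms with $|\omega|>R$, which are absent from \eqref{eq_sum}, add up to $O(1/\ell)$ by \eqref{eq_rule}.

It remains to evaluate $I$. The set $B=g(D(0,R+b))$ is a disk containing $g(U)$. With $V=D(0,R+b)\setminus U$ and the same integrand as in $I$,
\[
 I=\mathrm{p.v.}\!\int_B\ -\ \int_{g(V)}\ -\ \mathrm{p.v.}\!\int_{g(Q_{\omega_0})} .
\]
The first integral vanishes. Indeed, it equals $\int_0^{2\pi}e^{-2i\theta}\log d(\theta)\,d\theta$, where $d(\theta)$ is the distance from $g(\omega_0)$ to $\partial B$ in direction $\theta$, and $d(\theta)d(\theta+\pi)$ is constant by the theorem on intersecting chords.

By \eqref{eq_g3}, the second integral has modulus at most $C\int_V|x-\omega_0|^{-3/2}d^2x$. The set $V$ lies in the ring $R-b\leq|x|\leq R+b$ and misses $D(\omega_0,b_0)$. Hence $\area(V\cap D(\omega_0,\tau))\leq C\tau$ for all $\tau$. Summing over dyadic annuli gives the bound $C\dist(\omega_0,V)^{-1/2}$, which is $O(1/\ell)$ by \eqref{eq_rule}.

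The third integral equals $\mathrm{p.v.}\int_{G(Q)}y^{-2}d^2y$, where $G$ is the homeomorphism $G(x)=(g(\omega_0+x)-g(\omega_0))/s$ of $\C$. By \eqref{eq_g1},
\[
 |G(x)|\geq\frac{|x|}{1+\log(1+b+|x|)},
\]
and $G(x)=x+O(1/\ell)$ on bounded sets. The first estimate shows that $G(Q)$ contains a fixed disk about $0$ and that $G^{-1}(Q)$ lies in a fixed bounded set. The second then shows that the symmetric difference of $Q$ and $G(Q)$ lies within distance $O(1/\ell)$ of $\partial Q$. So the third integral is $\gamma_2+O(1/\ell)$, where $\gamma_2=\mathrm{p.v.}\int_Qy^{-2}d^2y$. This proves \eqref{eq_values} with $\gamma=\gamma_2/\area Q-\gamma_1$.

By \eqref{eq_g3} we may rewrite \eqref{eq_values} in the weaker form
\begin{equation}\label{eq_values2}
 r_R(g(w))=\wp(w)+O\Bigl(\frac1{\ell\,|w-\omega_0|^2}\Bigr).
\end{equation}

\emph{Step 2: proof of (a).} All poles of $r_R$ are double, so $\rho(r_R)$ vanishes there. Now let $r_R(g(w))=e_j$. We first check that
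\begin{equation}\label{eq_away}
 \dist(w,\Lambda_R)\geq c .
\end{equation}
This is clear unless $w\in D(\omega_0,b_0)$ for some $\omega_0\in\Lambda_R$. In that case the right-hand side of \eqref{eq_values} is bounded, and hence so is $c_{\omega_0}/(g(w)-g(\omega_0))^2$. By \eqref{eq_g1} and \eqref{eq_g2} this term has modulus at least $c|w-\omega_0|^{-2}$, and \eqref{eq_away} follows.

Next, \eqref{eq_g3} with $j=3$ and \eqref{eq_away} give
\begin{equation}\label{eq_deriv}
 s\,r_R'(g(w))=-2\sum_{\omega\in\Lambda_R}\frac1{(w-\omega)^3}+O(1/\ell).
\end{equation}
The right-hand side is bounded. If $|w|>R/2$ then $s\geq2^{-1/2}$ and we are done. If $|w|\leq R/2$ then the right-hand side equals $\wp'(w)+O(1/\ell)$. Moreover $w\in U$, so \eqref{eq_values2} and \eqref{eq_away} yield $\wp(w)=e_j+O(1/\ell)$. By \eqref{eq_wp}, $\wp'(w)=O(\ell^{-1/2})=O(s)$. Dividing \eqref{eq_deriv} by $s$ we find again that $r_R'(g(w))=O(1)$.

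\emph{Step 3: proof of (b).} Let $u$ lie in a bounded set and put $w=g^{-1}(s(0)u)$. Since $s(w)\geq s(0)$ we have $|w|\leq|u|$. Hence $\ell(w)=\log R+O(1)$, and $w-u\to0$ uniformly. On $Q_{\omega_0}$ we have $|w-\omega_0|^{-2}\leq C(1+|\wp(w)|)$, so \eqref{eq_values2} gives $\chi(r_R(g(w)),\wp(w))=O(1/\ell)$. This proves the convergence. The spherical derivatives then converge as well, and thus $s(0)\rho_\C(r_R)\geq c$.
\end{proof}

We now turn to the upper bound. Let $|A|=4$. After a rotation of the values we may assume that $A\subset\C$. Put
\[
 P(w)=\kappa\prod_{a\in A}(w-a),\qquad\text{with $\kappa>0$ such that}\quad
 \sup_{w\in\C}\frac{|P(w)|}{(1+|w|^2)^2}=1 .
\]
We recall some classical facts. The equation $(E')^2=P(E)$ has a solution $E$ which is an elliptic function of order two. The critical points of $E$, that is, the zeros of $\rho(E)$, are exactly its $A$-points, and $E''\neq0$ there. For $\lambda\ne0$, the nonconstant meromorphic solutions of $(f')^2=\lambda^2P(f)$ in $\C$ are the functions $E(\lambda z+b)$, $b\in\C$. By our normalization, $\rho_\C(E)=1$.

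The first of the following two lemmas is in the spirit of \cite{Bergweiler}. The second is the usual Neumann series for the Beltrami equation, with attention paid to the size of the support.

\begin{lemma}\label{lem_elliptic}
Let $f$ be nonconstant and meromorphic in $\C$, with $\rho_\C(f)<\infty$ and with only multiple $A$-points. Then $f(z)=E(\lambda z+b)$, where $|\lambda|=\rho_\C(f)$.
\end{lemma}

\begin{proof}
Counting multiplicities at the poles and the $A$-points, we see that $\varphi=(f')^2/P(f)$ is entire. By Liouville's theorem it suffices to show that $\varphi$ is bounded. Choose $\eta>0$ such that the disks $D(a,3\eta)$, $a\in A$, are disjoint. Since $|\varphi|=\rho(f)^2(1+|f|^2)^2/|P(f)|$, the function $\varphi$ is bounded on the set where $f$ avoids all disks $D(a,\eta)$.

Suppose that $|f(z_0)-a|<\eta$. As $\rho(f)$ is bounded, there is $\tau>0$, independent of $z_0$, such that $F(u)=(f(z_0+\tau u)-a)/(2\eta)$ maps the unit disk into itself. The zeros of $F$ are multiple, so the density
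\[
 \frac{|F'|}{2\sqrt{|F|}\,(1-|F|)}
\]
extends continuously to the unit disk. Near any point where it is positive, it is the pullback of $|dy|/(1-|y|^2)$ under an analytic branch of $\sqrt F$. Ahlfors' lemma \cite{Ahlfors} states that a continuous density, which is smooth with curvature $-4$ wherever it is positive, is at most $1/(1-|u|^2)$. Thus $|(F')^2/F|\leq4$ at $u=0$. This bounds $|\varphi(z_0)|$ independently of $z_0$.
\end{proof}

For a function $f$ on $\C$ let $[f]=\sup_{x\neq y}|f(x)-f(y)|/|x-y|^{1/2}$ and $\|f\|=\sup|f|+[f]$. This norm is submultiplicative.

\begin{lemma}\label{lem_beltrami}
There is an absolute constant $C_0$ with the following property. Let $\mu$ be smooth, with compact support of area at most $n$, where $n\geq1$. Suppose that $\eta:=C_0\|\mu\|\log(n+1)\leq1/2$. Then there is a $C^1$ diffeomorphism $W$ of $\C$ with
\[
 W(0)=0,\qquad\db W=\mu\,\partial W,\qquad|\partial W-1|+|\db W|\leq\eta .
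\]
\end{lemma}

\begin{proof}
Let $\mathcal X$ be the Banach space of functions with $\|f\|<\infty$ which vanish off the support of $\mu$. For $f\in\mathcal X$ consider the Cauchy and Beurling transforms
\[
 \mathcal Cf(z)=-\frac1\pi\int\frac{f(x)}{x-z}\,d^2x,\qquad
 \mathcal Bf(z)=-\frac1\pi\,\mathrm{p.v.}\!\int\frac{f(x)}{(x-z)^2}\,d^2x .
\]
It is known \cite[\S4.7]{AIM} that $\mathcal Cf$ is of class $C^1$, that $\db\mathcal Cf=f$ and $\partial\mathcal Cf=\mathcal Bf$, and that $[\mathcal Bf]$ is at most an absolute constant times $[f]$. To bound $\mathcal Bf(z)$ itself, subtract $f(z)$ from $f(x)$ on $D(z,1)$. Among sets of area $n$ outside this disk, the integral of $|x-z|^{-2}$ is largest for the adjacent annulus. Hence
\[
 |\mathcal Bf(z)|\leq4[f]+\log(1+n/\pi)\sup|f| .
\]
So $\|\mathcal Bf\|\leq C_1\log(n+1)\|f\|$ with an absolute constant $C_1\geq2$. Take $C_0=4C_1$. The map $f\mapsto\mu\mathcal Bf$ has norm at most $1/8$ on $\mathcal X$, so the equation $f=\mu+\mu\mathcal Bf$ has a solution with $\|f\|\leq2\|\mu\|$. Let $W(z)=z+\mathcal Cf(z)-\mathcal Cf(0)$. Then $\partial W=1+\mathcal Bf$ and $\db W=f=\mu\,\partial W$, and $|\mathcal Bf|+|f|\leq\eta$. Since $W(z)-z$ is a contraction, $W$ is a diffeomorphism.
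\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_local}(a)]
\emph{Step 1: rescaling.} Suppose that for each integer $k\geq1$ the inequality \eqref{eq_local} fails with $C=k$, for some $r$, $n=n_k$, $z_0$ and $\delta$. Let $z_*$ maximize $(\delta-|z-z_0|)\rho(r)(z)$ on $|z-z_0|\leq\delta$. Put $N=\rho(r)(z_*)$ and $d=\delta-|z_*-z_0|$. Then
\[
 dN\geq\delta\rho(r)(z_0)>k\sqrt n,\qquad N\geq\rho(r)(z_0)>kM\sqrt{\log(n+1)},
\]
and $\rho(r)\leq2N$ in $D(z_*,d/2)$. Define $f_k(z)=r(z_*+z/N)$, $R_k=dN/2$ and $M_k=1/(k\sqrt{\log(n_k+1)})$. We have $f_k\in\mathcal R_{n_k}$ and
\begin{equation}\label{eq_setup}
\begin{gathered}
 \rho(f_k)(0)=1,\qquad\rho(f_k)\leq2\ \text{ in }D(0,R_k),\\
 \rho(f_k)\leq M_k\ \text{ at the $A$-points in }D(0,R_k),
\end{gathered}
\end{equation}
while
\begin{equation}\label{eq_limits}
 M_k^2\log(n_k+1)\to0,\qquad n_k/R_k^2\to0 .
\end{equation}

\emph{Step 2: the region where $f_k$ is nearly elliptic.} Fix $T$ such that every open disk of radius $T/2$ contains a closed period parallelogram of $E$. Fix $t\in(0,1/4)$ such that no pole and no other critical point of $E$ lies within distance $7t$ of a critical point of $E$. Let
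\[
 m_k(z)=\max_{|x-z|\leq T}\rho(f_k)(x),\qquad
 \Omega_k=\{z\in D(0,R_k/2):m_k(z)>1/2\}.
\]
The function $m_k$ is continuous, so $\Omega_k$ is open, and $0\in\Omega_k$. We will use the following principle several times.
\begin{itemize}
\item[$(*)$] Suppose that $\dist(x_k,\Omega_k)\leq1$ for infinitely many $k$. Then, along a subsequence, $f_k(x_k+z)\to f(z)=E(\lambda z+b)$ locally uniformly in the chordal metric, where $1/2\leq|\lambda|\leq2$. Moreover $m_k(x_k+z)\to|\lambda|$ locally uniformly.
\end{itemize}
Indeed, by \eqref{eq_setup} and Marty's criterion \cite{Schiff} there is a limit $f$, and the spherical derivatives converge to $\rho(f)$. By the definition of $\Omega_k$ we have $1/2\leq\rho_\C(f)\leq2$. By Hurwitz's theorem each $A$-point of $f$ is a limit of $A$-points of the functions $f_k(x_k+\cdot)$, and it is multiple because $M_k\to0$. So Lemma~\ref{lem_elliptic} applies. By the choice of $T$, the maximum of $\rho(f)$ over any disk of radius $T$ is $|\lambda|$.

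Below, each assertion for large $k$ that is attributed to $(*)$ is obtained by applying $(*)$ to a supposed sequence of exceptions. All error terms are uniform in the points involved. For instance, each limit $f$ has a critical point in $D(0,T)$. By $(*)$ and Hurwitz's theorem, for large $k$ every point of $\Omega_k$ lies within distance $T$ of a critical point of $f_k$. There are at most $2n_k-2$ critical points, and so
\begin{equation}\label{eq_area}
 \area\Omega_k\leq2\pi T^2n_k .
\end{equation}

\emph{Step 3: pairs of $A$-points.} Consider
\[
 \varphi=\frac{(f_k')^2}{P(f_k)} ,
\]
whose poles in $\C$ are the simple $A$-points of $f_k$. In the situation of $(*)$ we have $\varphi(x_k+z)\to\lambda^2$ locally uniformly away from the $A$-points of $f$. Near a pole of $f$ this is seen by expressing $\varphi$ in terms of $1/f_k$.

Let $Z_k$ be the set of critical points $\zeta\in\C$ of $f_k$ with $\dist(\zeta,\Omega_k)\leq1$. If $x_k\in Z_k$ in $(*)$, then $0$ is a critical point of $f$. By the choice of $t$, the following therefore holds for large $k$ and all $\zeta\in Z_k$ on the closed disk $|z-\zeta|\leq3t$.
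\begin{itemize}
\item[(i)] The function $f_k$ is analytic, and $|f_k'(z)|\geq c|z-\zeta|$.
\item[(ii)] The function $P(f_k)$ has exactly two zeros $z_1,z_2$, counted with multiplicity, and $f_k(z_1)=f_k(z_2)=a$ for some $a\in A$.
\item[(iii)] On the boundary circle, $|\varphi|\leq5$.
\end{itemize}
By (i), distinct points of $Z_k$ are more than $3t$ apart. By (i) and \eqref{eq_setup},
\[
 |z_i-\zeta|\leq c^{-1}(1+|a|^2)M_k\leq\sigma:=CM_k,\qquad i=1,2 .
\]

Fix $\zeta$ and, to ease notation, translate it to $0$. The function $\varphi(z)(z-z_1)(z-z_2)/z^2$ is analytic and has no zeros for $|z|\leq3t$. It therefore has an analytic square root $u$. For large $k$ we have $|u|\leq3$ by (iii) and the maximum principle. Then
\[
 \psi(z)=u(z)\Bigl(1-\frac{z_1}z\Bigr)^{-1/2}\Bigl(1-\frac{z_2}z\Bigr)^{-1/2}=\sum_{j=-\infty}^\infty b_jz^j
\]
is an analytic square root of $\varphi$ for $\sigma<|z|\leq3t$. On $|z|=2\sigma$ we have $|\psi|\leq6$, so
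\begin{equation}\label{eq_laurent}
 |b_{-j}|\leq6(2\sigma)^j,\qquad j\geq1 .
\end{equation}

The essential point is that $b_{-1}=0$. The function $f_k-a$ is the product of $(z-z_1)(z-z_2)$ and a function without zeros in the disk. Hence it has an analytic square root $y$ in the ring $\sigma<|z|<3\sigma$. There $y$ is uniformly small, because $f_k(z_1)=a$ and $\rho(f_k)\leq2$. Write $P(a+y^2)=y^2P_1(y)$, where $P_1$ is a polynomial with $P_1(0)=P'(a)\neq0$. Then $\psi=\pm2y'/\sqrt{P_1(y)}$ in the ring. Since $1/\sqrt{P_1}$ has a primitive near $0$, the function $\psi$ has a primitive in the ring, and so $b_{-1}=0$.

We may thus write $\psi=h_+'+h_-'$ with
\[
 h_+(z)=\sum_{j\geq0}\frac{b_j}{j+1}z^{j+1},\qquad
 h_-(z)=\sum_{j\geq2}\frac{b_{-j}}{1-j}z^{1-j}.
\]
By \eqref{eq_laurent}, $h_-$ and its first two derivatives are $O(M_k^2)$ for $|z|\geq t/2$.

\emph{Step 4: removing the poles.} Fix a smooth function $\theta$ which equals $0$ for $|z|\leq t/2$ and $1$ for $|z|\geq t$. Put
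\[
 h_\zeta=h_++\theta h_- .
\]
This function is smooth for $|z|<2t$, and for $t<|z|<2t$ it is analytic with $(h_\zeta')^2=\varphi$.

Apply $(*)$ with $x_k\in Z_k$. After passing to a further subsequence, $\psi$ converges uniformly on $|z|=3t$ to one of the constants $\pm\lambda$. The same holds for $h_+'=\psi-h_-'$ on this circle, and hence in the whole disk. It follows that, uniformly for $\zeta\in Z_k$ and on $D(\zeta,2t)$,
\begin{equation}\label{eq_h}
 |\partial h_\zeta|=m_k+o(1)\geq\tfrac13,\qquad h_+''=o(1).
\end{equation}
Now define
\[
 \Phi=(\partial h_\zeta)^2,\qquad\mu=\frac{\db h_\zeta}{\partial h_\zeta}\qquad\text{on }D(\zeta,t),\quad\zeta\in Z_k,
\]
and put $\Phi=\varphi$ and $\mu=0$ elsewhere. As the points of $Z_k$ are more than $3t$ apart, the displayed formulas hold on all of $D(\zeta,2t)$. Thus $\mu$ is smooth, and its support is compact with area at most $2\pi t^2n_k\leq n_k$. Since $\db h_\zeta=h_-\db\theta$, we see from \eqref{eq_h} that $\mu$ and its gradient are $O(M_k^2)$. Hence
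\begin{equation}\label{eq_mu}
 \|\mu\|\leq CM_k^2 .
\end{equation}

We claim that, for large $k$, every $x\in\overline{\Omega_k}$ has a neighborhood on which
\begin{equation}\label{eq_chart}
 \Phi=(\partial h)^2\quad\text{for some smooth $h$ with}\quad\db h=\mu\,\partial h,
\end{equation}
and that
\begin{equation}\label{eq_modulus}
 |\Phi(x)|=m_k(x)^2+o(1),\qquad x\in\overline{\Omega_k}.
\end{equation}
If $x\in D(\zeta,2t)$ for some $\zeta\in Z_k$, take $h=h_\zeta$ and use \eqref{eq_h}. Otherwise $f_k$ has no critical point in $D(x,2t)$, and $\Phi=\varphi$ and $\mu=0$ in $D(x,t)$. For a sequence of such points, the limit $f$ in $(*)$ has no critical point in $D(0,2t)$ by Hurwitz's theorem, and therefore no $A$-point. So $\varphi$ tends to $\lambda^2$ uniformly on $D(x,t)$. This gives \eqref{eq_modulus}, and \eqref{eq_chart} holds with $h$ a primitive of $\sqrt\varphi$.

\emph{Step 5: a subharmonic function.} By \eqref{eq_mu} and \eqref{eq_limits} we have $\|\mu\|\log(n_k+1)\to0$. For large $k$, Lemma~\ref{lem_beltrami} provides a diffeomorphism $W$ with $\db W=\mu\,\partial W$ and $\partial W=1+o(1)$ uniformly on $\C$. Let $h$ be as in \eqref{eq_chart} and put $H=h\circ W^{-1}$. The chain rule gives
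\[
 0=\db h-\mu\,\partial h=(1-|\mu|^2)\,\overline{\partial W}\cdot(\db H)\circ W .
\]
So $H$ is analytic, and $\partial h=(H'\circ W)\,\partial W$. The single-valued function
\[
 \Psi=\frac{\Phi}{(\partial W)^2}\circ W^{-1}
\]
is locally equal to $(H')^2$. It is therefore analytic in a neighborhood of $W(\overline{\Omega_k})$. By \eqref{eq_modulus}, $|\Psi\circ W|=m_k^2+o(1)$ on $\overline{\Omega_k}$.

Define $v=\max(|\Psi|-\frac12,0)$ on $W(\Omega_k)$, and $v=0$ on the rest of $W(D(0,R_k/2))$. At a boundary point $x$ of $\Omega_k$ inside $D(0,R_k/2)$ we have $m_k(x)^2=1/4$. For large $k$ the function $v$ thus vanishes near $W(x)$. Hence $v$ is subharmonic in $W(D(0,R_k/2))$. This domain contains $D(0,R_k/4)$, because $|W(z)|\geq|z|/2$.

Since $m_k\leq2$ on $\Omega_k$ and $m_k(0)\geq1$, we have $0\leq v\leq4$ and $v(0)\geq1/3$ for large $k$. The mean value inequality and \eqref{eq_area} now give
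\[
 \frac13\leq\frac{16}{\pi R_k^2}\int_{D(0,R_k/4)}v(x)\,d^2x
 \leq\frac{64\area W(\Omega_k)}{\pi R_k^2}\leq\frac{Cn_k}{R_k^2}.
\]
This contradicts \eqref{eq_limits}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_local}(b)]
Again we may assume that $A\subset\C$. If the inequality fails for every $C$, the rescaling of Step~1 gives \eqref{eq_setup} with $R_k\to\infty$ and $M_k\to0$. A subsequence of $(f_k)$ converges to a function $f$ with $\rho(f)(0)=1$, with $\rho_\C(f)\leq2$ and with only multiple $A$-points. Apply Lemma~\ref{lem_elliptic} to four of the values. It shows that $f$ is elliptic and has no other critical value. So $f$ takes the fifth value at a simple point, a contradiction.
\end{proof}

\section{Conclusions and topics for future research}

We have compared the indicator $\nu_{\Cb}(r)$ of \cite{BLM} with the smallest scaled residue at a fixed set of values. In degree $n\geq4$, three values give no upper bound for the indicator, and five values determine it up to a constant. Four values determine it up to a factor of order $\sqrt{\log n}$. This order is attained for every set of four values, both for the spherical derivative and for the distance between zeros and poles.

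Our upper bound uses compactness and provides no numerical constant. For computations it would be useful to have explicit constants for a standard set such as $\{0,\infty,1,-1\}$, and to know which sets of four or five values are best. We have also not decided whether $\Gamma_n(A)/\sqrt{\log n}$ converges when $|A|=4$.

\end{document}
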